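# Congestion Phases of Petri Nets with Symbolic Parameters: a Polynomial Time Test and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The congestion phases of a continuous timed Petri net with priorities are indexed by policies, which assign a bottleneck to every transition. Allamigeon, Capetillo and Gaubert showed that one can test in polynomial time whether a policy occurs, once all holding times and routing proportions have numerical values. We study how far this extends to nets whose data are symbolic parameters ranging over open intervals. If each parameter appears once in the net, we decide in polynomial time whether a policy occurs, with nonnegative counters, on a nonempty open set of parameter values. We then establish three limits to this result. First, deciding whether the policy occurs for at least one value is ∃ℝ-complete, even when the set of such values is promised to be empty or of codimension one. Second, occurrence on an open set becomes NP-hard as soon as one symbolic holding time is shared by two places, and ∃ℝ-hard if each of them may be shared by two places. Third, deciding whether the policy occurs for all values is coNP-hard. The lower bounds hold for nets without priorities.

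**Keywords:** Performance evaluation · Petri nets with priorities · Parametric analysis · Matroid intersection · Existential theory of the reals

## 1 Introduction

**Context: Numerical and Symbolic Phase Diagrams.** The counters of a continuous timed Petri net with priorities obey a piecewise linear dynamics. A stationary solution $z(t)=u+\rho t$ selects, for each transition, an upstream place that limits it. Such a selection is a *policy*. It is *strictly feasible* if it is realized with a throughput $\rho\neq0$ for some allocation of resources. The strictly feasible policies index the cells of the *congestion phase diagram*.

The diagrams of several emergency call centers were derived by hand, with holding times and routing proportions kept as symbols [1,2]. Allamigeon, Capetillo and Gaubert [4] automated the computation by a polynomial time test of strict feasibility, and applied it to an emergency department. Their test needs numerical values for these data [4, Section 6]. The throughput formulas they obtain are symbolic, but the list of phases is certified at a single point of the parameter space. Since task durations and patient proportions are estimates, one would like to know which phases can appear when they vary.

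**Contributions.** We let the data of the net be parameters, each in an open interval, and we consider stationary solutions with nonnegative counters. A policy is *realizable* if it is strictly feasible for some value of the parameters, *robustly realizable* if this holds on a nonempty open set, and *persistent* if it holds for all values. A net is *read-once* if no parameter is used twice. The emergency department of [4] is read-once.

We show that robust realizability is decidable in polynomial time for read-once nets, with arbitrary circuits and priority rules, and any number of parameters (Theorem 1). The difficulty is that a routing proportion constrains both $\rho$ and $u$, so that the problem is nonconvex even if the proportion appears once in the net. We prove that, under a matroid condition, the constraints on $u$ can be repaired afterwards. When the condition fails, it identifies variables that vanish for generic parameters.

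Our main lower bound is that this stops at codimension one. For read-once nets with one resource and no priorities, it is ∃ℝ-hard to distinguish a policy that never occurs from one that is the only phase on a piece of hypersurface (Theorem 2). The set of parameters for which a phase exists can be an affine copy of any basic closed semialgebraic subset of the open cube defined over $\mathbb Q$ (Theorem 3). We also show that one repeated parameter makes robust realizability NP-hard (Theorem 4), and that persistence is coNP-hard (Theorem 5). The table summarizes the complexity results.

| | read-once, constant proportions | read-once | each parameter used at most twice |
|---|---|---|---|
| robust realizability | P | **P** | **∃ℝ-hard; NP-hard with one parameter** |
| realizability | P | **∃ℝ-complete** | ∃ℝ-complete |
| persistence | **coNP-complete** | coNP-hard | coNP-hard |

Here ∃ℝ is the class of problems that reduce in polynomial time to the real solvability of integer polynomial inequalities. It contains NP.

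Section 2 defines the model, Sections 3 and 4 give the algorithm, and Sections 5 and 6 give the lower bounds. All proofs are in the appendix.

**Related Works.** The closest result is [4, Theorem 2], which treats numerical data. Replacing an interval coefficient that appears once by linear inequalities goes back to Oettli and Prager [12]. Feliu, Henriksson and Pascual-Escudero [6] characterize by a rank condition the existence of positive solutions on an open set of parameters, for polynomial systems in which each parameter scales one monomial. Theorem 1 follows the same principle. In our systems, however, a proportion multiplies two different linear forms, the inequalities are lexicographic, and variables may vanish. Our matroid tools are due to Rado [14], Edmonds [5] and Lovász [9].

Junges, Katoen, Pérez and Winkler [8] proved ∃ℝ-completeness results for parametric Markov chains and decision processes, in which a parameter may label many transitions. Theorem 4(b) is of this kind, whereas Theorem 2 involves no repetition. The polytope in the proof of Theorem 4(a) is adapted from Matsui's proof that linear multiplicative programming is NP-hard [10]. Theorem 3 is a universality statement in the tradition of Mnëv [11].

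## 2 Petri Nets with Symbolic Parameters

We use the model of [1–4]. Arcs have weight one, every transition has an upstream place, and every place has a downstream transition. A place $p$ has an initial marking $m_p\ge0$ and a holding time $\tau_p\ge0$. Given the counters $z_q$ of the transitions, we set
$$\bar z_p(t)=m_p+\sum_{q\to p}z_q(t-\tau_p).$$

A *routing place* $p$ has a proportion $\pi_p\in(0,1)$ and two downstream transitions $q,q'$, which have no other upstream place. They satisfy
$$z_q(t)=\pi_p\,\bar z_p(t),\qquad z_{q'}(t)=(1-\pi_p)\,\bar z_p(t).\tag{1}$$
Routing to more than two transitions is obtained by a cascade of such places. Every other place $p$ has a total priority order $\prec_p$ on its downstream transitions, and the remaining transitions satisfy
$$z_q(t)=\min_{p\to q}\Big(\bar z_p(t)-\sum_{q'\succ_p q}z_{q'}(t)-\sum_{q'\prec_p q}z_{q'}(t-\varepsilon)\Big).\tag{2}$$
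As in [3], the delay $\varepsilon>0$ represents the instant $t^-$. Its value will play no role. The net is *priority-free* if only routing places have several downstream transitions.

A *policy* $\sigma$ assigns an upstream place to each transition. A *regime* of $\sigma$ is a pair $(\rho,u)$ such that, for all large $t$, the vector $z(t)=u+\rho t$ is nonnegative and satisfies (1) and (2), the minimum being attained at $p=\sigma(q)$.

Counters are nonnegative in [4] as well, but the system solved there only imposes $\rho\ge0$. Our definition adds that $u_q\ge0$ when $\rho_q=0$. The proof of Theorem 1 uses this condition. Our lower bounds hold with or without it.

In a *symbolic net*, some markings are *resources*, which may be chosen freely in $\mathbb R_{\ge0}$. Each of the other markings, holding times and proportions is a rational constant or one of the *parameters* $\theta_1,\dots,\theta_k$. The parameter $\theta_j$ ranges over a nonempty interval $I_j=(\ell_j,h_j)\subset(0,\infty)$, whose ends are rational or infinite, with $I_j\subset(0,1)$ for a proportion. The net is *read-once* if each parameter labels exactly one of these data. For instance, each task of the emergency department of [4] has its own duration. In the call center EMS-B of [2], one duration labels three places.

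The policy $\sigma$ is *strictly feasible at $\theta$* if it has a regime with $\rho\ne0$ for some choice of the resources. Its *realization space* is the semialgebraic set
$$\Theta_\sigma=\{\theta\in I_1\times\dots\times I_k:\ \sigma\text{ is strictly feasible at }\theta\}.$$
We call $\sigma$ *realizable* if $\Theta_\sigma\neq\varnothing$, *robustly realizable* if $\Theta_\sigma$ has nonempty interior, and *persistent* if $\Theta_\sigma$ is the whole box. Thus the robustly realizable policies are those that occur with positive probability when the parameters are drawn from a positive density.

## 3 Principle of the Algorithm

### 3.1 Stationary Regimes

For a vector $v$ indexed by the transitions, let
$$\phi_p(v)=\sum_{q\to p}v_q,\qquad \delta_p(v)=\phi_p(v)-\sum_{p\to q}v_q.$$
We put $w_p=\tau_p\phi_p(\rho)$ and $s_p=m_p-w_p+\delta_p(u)$. Then $\delta_p(\rho)t+s_p$ is the amount of tokens available in $p$ at time $t$.

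**Lemma 1.** *A pair $(\rho,u)$ is a regime of $\sigma$ if and only if the following hold.*

- **(R1)** *$(\rho_q,u_q)\ge_{\rm lex}0$ and $(\delta_p(\rho),s_p)\ge_{\rm lex}0$ for all $q$ and $p$.*
- **(R2)** *If $p=\sigma(q)$, then $\delta_p(\rho)=s_p=0$, and $\rho_{q'}=0$ for all $q'\prec_pq$.*
- **(R3)** *If $p$ is a routing place with outputs $q,q'$, then $\rho_q=\pi_p(\rho_q+\rho_{q'})$ and $u_q=\pi_p(u_q+u_{q'})$.*

*In this case, for large $t$, the pair $(\rho,u+t\rho)$ is a regime in which all the $u_q$ and $s_p$ are nonnegative.*

The time shift in the last statement is standard; compare [3, Lemma 7].

### 3.2 A Polyhedral Relaxation

We now regard $x=(e,\rho,u,m,w)$ as a vector of variables, where $e$ is a homogenizing scalar. Apart from the resources, each datum of the net, of value $c$, imposes one or two equations $b(x)=c\,a(x)$. The *pairs* of linear forms $(a,b)$ are as follows.

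| datum | first pair | second pair |
|---|---|---|
| marking of $p$ | $(e,\ m_p)$ | |
| holding time of $p$ | $(\phi_p(\rho),\ w_p)$ | |
| proportion of $p$ | $(\rho_q+\rho_{q'},\ \rho_q)$ | $(u_q+u_{q'},\ u_q)$ |

Let $K(\theta)$ be the cone defined by these equations, by (R2), and by the inequalities $x\ge0$, $\delta_p(\rho)\ge0$ and $s_p\ge0$ for all $p$.

**Lemma 2.** *We have $\theta\in\Theta_\sigma$ if and only if $K(\theta)$ contains a point with $e>0$ and $\rho\ne0$.*

In particular, for numerical data, strict feasibility amounts to one linear program.

We define the cone $K_0$ by replacing every equation $b=\theta_ja$ with $\ell_ja\le b\le h_ja$, the upper bound being omitted if $h_j=\infty$. It contains all the cones $K(\theta)$. A point of $K_0$ suggests the value $b(x)/a(x)$ for each parameter. This leaves two problems: the values so obtained need not fill an open set, and the two pairs of a proportion may suggest different values. We shall see that solving the first problem also solves the second.

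## 4 Deciding Robust Realizability in Polynomial Time

In this section the net is read-once. Let $K\subset K_0$ be a rational polyhedral cone, and let $V$ be its linear span. Let $J$ be the set of indices $j$ such that $\theta_j$ has a pair whose two forms do not both vanish on $V$. The first such pair is the *leading pair* $(a_j,b_j)$.

For $T\subset J$, let $\operatorname{rk}T$ be the rank of the forms $a_j,b_j$, $j\in T$, restricted to $V$. We say that $T$ is *free* if
$$\operatorname{rk}T'\ge|T'|+1\qquad\text{for every nonempty }T'\subset T.$$
We call $\theta$ *generic* if its entries are algebraically independent over $\mathbb Q$.

**Lemma 3.**

1. *One can test in polynomial time whether $T\subset J$ is free.*
2. *Let $T$ be a minimal non-free subset of $J$, and let $\theta$ be generic. If $x\in V$ satisfies $b_j(x)=\theta_ja_j(x)$ for all $j\in T$, then $a_j(x)=b_j(x)=0$ for all $j\in T$.*
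3. *If $J$ is free, then for all $x$ in a dense open subset of $V$, the forms $a_j(x)\,b_j-b_j(x)\,a_j$, $j\in J$, are linearly independent on $V$.*

The third item is a special case of Lovász's theorem on generic hyperplane sections of a family of subspaces [9]. The second item tells us how to shrink the cone when $J$ is not free.

```
procedure RobustlyRealizable
  K := K_0
  loop
    compute V = span K, the set J and the leading pairs
    if J is free then
      return "yes" if neither e nor ρ vanishes identically on V,
             and "no" otherwise
    T := a minimal non-free subset of J
    K := { x in K : a_j(x) = b_j(x) = 0 for all j in T }
```

**Theorem 1.** *For a read-once net, this procedure decides in polynomial time whether a given policy is robustly realizable.*

**Remark 1.** One may declare the resources to be parameters in $(0,\infty)$. The procedure then decides whether the policy has a regime with $\rho\neq0$ on an open set of parameters and resources. This discards the lower dimensional cells of the diagram.

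**Example 1.** An arrival stream of rate $\lambda$, which is a resource, feeds two routing places with proportions $\theta_1,\theta_2$ and first outputs $q_1,q_2$. Two further transitions each synchronize $q_1$ with $q_2$. Let $\sigma$ declare that $q_1$ limits the first and $q_2$ the second. The cone $K_0$ contains points with $e>0$ and $\rho\ne0$, but it forces $\rho_{q_1}=\rho_{q_2}$. The two leading pairs therefore coincide on $V$, and $\{1,2\}$ is a minimal non-free set. The procedure imposes $\lambda=0$ and eventually answers no. Indeed, $\Theta_\sigma$ is the diagonal $\theta_1=\theta_2$.

When the proportions are known, the lexicographic polyhedra of [4] also detect the policies that are realizable without being robustly so.

**Proposition 1.** *For read-once nets with constant proportions, realizability is decidable in polynomial time.*

## 5 Phases of Codimension One

In Example 1, a single coincidence between the parameters creates a phase. We show that Theorem 1 cannot be extended to detect such phases, unless P = ∃ℝ.

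**Feed-Forward Nets.** A *source* is a transition $S$ on a loop, whose place has holding time $1$ and is marked by a resource $\lambda$. This is how arrivals are modeled in [4]. In a regime, $z_S(t)=\lambda t+u_S$ with $u_S$ arbitrary.

A *feed-forward net* is built from sources by the following operations on existing transitions $A,B$. The new places have zero marking, and zero holding time except in a delay.

- *Sum.* A place fed by $A$ and $B$ leads to a new transition $A+B$.
- *Delay.* A place of holding time $\tau$ fed by $A$ leads to a new transition $D_\tau A$. We write $D=D_1$.
- *Split.* A routing place of proportion $\pi$ is fed by $A$. Its first output is denoted by $\pi A$.
- *Test $A\sqsubseteq B$.* Two places, fed by $A$ and by $B$ respectively, lead to one new transition, which feeds nothing.

Since $D_0A$ is a copy of $A$, we can form $cA$ for an integer $c\ge2$ with $O(\log c)$ operations.

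Only tests have two upstream places. We always let $\sigma$ select the place fed by the left-hand side, so that the test $A\sqsubseteq B$ requires $z_A(t)\le z_B(t)$ for large $t$. Feed-forward nets are priority-free. The matrix of a policy is block triangular, with an identity block for the sources and a nilpotent block, so the semisimplicity assumption of [4] holds. In Sections 5 and 6, the nets that we construct use the full intervals, $(0,1)$ for proportions and $(0,\infty)$ for holding times.

**Theorem 2.** *Realizability is ∃ℝ-complete. More precisely, consider read-once feed-forward nets with one source and holding times in $\{0,1\}$, whose $k$ parameters are their proportions. It is ∃ℝ-hard to distinguish the following two cases:*

1. *$\Theta_\sigma$ is empty;*
2. *$\Theta_\sigma$ has dimension $k-1$, and on a subset of that dimension, $\sigma$ is the only strictly feasible policy.*

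The reason is that a test compares the offsets $u$ only when the throughputs are equal. One coincidence between throughputs can thus switch on an arbitrary polynomial inequality in the parameters. With more coincidences, we can prescribe the realization space.

**Theorem 3.** *Let $X=\{y\in(0,1)^n: g_1(y)\ge0,\dots,g_r(y)\ge0\}$, where the $g_i$ are integer polynomials. There is a net of the class of Theorem 2 such that $\Theta_\sigma$ is the image of $X$ under an injective affine map with integer coefficients.*

Taking $X=\{1/\sqrt2\}$, we get a phase that exists for exactly one vector of proportions, and for no rational one.

## 6 Repeated Parameters and Persistent Phases

The remaining lower bounds need no routing at all. They rely on the following encoding.

**Lemma 4.** *Let $\Sigma$ be a finite system of inequalities $\sum_l c_l\,d_l\,x_{i_l}\ge0$ in nonnegative unknowns $x_i$, where the $c_l$ are nonzero integers and each $d_l$ is $1$ or one of the parameters $\tau_1,\dots,\tau_k$. One can build in polynomial time a feed-forward net without splits such that $\tau\in\Theta_\sigma$ if and only if $\Sigma$ has a nonzero solution. In this net, $\tau_j$ is the holding time of as many places as there are distinct unknowns that it multiplies in $\Sigma$.*

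The read-once assumption of Theorem 1 tolerates no exception, unless P = NP.

**Theorem 4.** *For feed-forward nets without splits, distinguishing the case where $\Theta_\sigma$ is empty from the case where it has nonempty interior is*

- **(a)** *NP-hard if there is a single parameter, which is the holding time of two places;*
- **(b)** *∃ℝ-hard if each parameter is the holding time of at most two places.*

Finally, it is hard to certify that a phase is present for all task durations.

**Theorem 5.** *For read-once nets with constant proportions, persistence is coNP-complete. It is coNP-hard already for feed-forward nets without splits.*

## 7 Concluding Remarks

For read-once nets, the feasibility test of [4] extends to symbolic data, provided one asks for the phases that occur on an open set. The test becomes hard if one also asks for phases of codimension one, if one parameter is repeated, or if one asks for all parameter values.

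As in [4], our algorithm handles one policy at a time, and the number of policies may be exponential. Several questions remain. The nets of Section 6 have many resources, and we do not know whether Theorems 4 and 5 hold with a bounded number of them. For persistence with symbolic proportions, we have only proved coNP-hardness. We have also not settled the complexity of robust realizability when transitions of zero throughput may have negative counters.

## A Proofs of the Statements of Sections 3 and 4

**Proof (Lemma 1).** The counters are eventually nonnegative if and only if $(\rho_q,u_q)\ge_{\rm lex}0$ for all $q$. Assume this, so that $\rho\ge0$.

A routing place is selected by both of its outputs. For such a place, (1) is equivalent to $\delta_p(\rho)=s_p=0$ together with (R3).

For any other place $p$ and any $q$ downstream of $p$, the term of $p$ in (2) exceeds $z_q(t)$ by
$$\delta_p(\rho)\,t+s_p+\varepsilon\sum_{q'\prec_pq}\rho_{q'}.$$
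The sum is empty for the transition of lowest priority. Hence these differences are all eventually nonnegative if and only if $(\delta_p(\rho),s_p)\ge_{\rm lex}0$. In that case, the difference for $q$ vanishes for all large $t$ if and only if the equalities of (R2) hold.

Finally, replacing $u$ with $u+t\rho$ adds $t\rho_q$ to $u_q$ and $t\delta_p(\rho)$ to $s_p$, and preserves (R1)–(R3). ∎

**Proof (Lemma 2).** A regime with $\rho\neq0$, shifted as in Lemma 1, gives a point of $K(\theta)$ with $e=1$. Conversely, a point of $K(\theta)$ with $e>0$ satisfies (R1)–(R3) after division by $e$. ∎

**Proof (Lemma 3).** All forms are restricted to $V$ and written in a rational basis. Put $f_j=b_j-\theta_ja_j$. We use two facts.

The first is Rado's theorem [14]. A finite family of finite sets of vectors has a linearly independent transversal if and only if, for every $r$, the union of any $r$ members has rank at least $r$.

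The second is the following observation.

(∗) *Suppose that some rational forms $c_1,\dots,c_r$, together with one form from each pair $(a_j,b_j)$, $j\in T$, are independent. Then $c_1,\dots,c_r$ and the $f_j$, $j\in T$, are independent for generic $\theta$.*

Indeed, take a nonzero maximal minor of the first family. By multilinearity it is, up to sign, a coefficient of the corresponding minor of the second family, viewed as an element of $\mathbb Q[\theta]$.

1. For $i\in T$, let $\mathcal F_i$ be the family of the sets $\{a_j,b_j\}$, $j\in T$, in which $\{a_i,b_i\}$ is listed twice. By Rado's theorem, $T$ is free if and only if every $\mathcal F_i$ has an independent transversal. Finding such a transversal is an intersection problem for a linear matroid and a partition matroid, which is solvable in polynomial time [5].

2. By minimality, $\operatorname{rk}T\le|T|$, and $\operatorname{rk}T'\ge|T'|+1$ for every nonempty $T'\subsetneq T$. We also have $\operatorname{rk}T\ge|T|$. This follows by removing one element if $|T|\ge2$, and from the definition of $J$ if $|T|=1$. By Rado's theorem and (∗), the $f_j$, $j\in T$, are independent. As $\operatorname{rk}T=|T|$, they span all the $a_j$ and $b_j$ with $j\in T$.

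3. Take $T=J$ and a generic $\theta$. An independent transversal of $\mathcal F_i$ contains both $a_i$ and $b_i$. By (∗), the forms $a_i$, $b_i$ and $f_j$, $j\neq i$, are independent. Hence so are $a_i$ and all the $f_j$. It follows that no $a_i$ vanishes identically on $\bigcap_j\ker f_j$, so this subspace contains a point $x$ with $a_i(x)\ne0$ for all $i$. At this point, the forms $a_j(x)b_j-b_j(x)a_j=a_j(x)f_j$ are independent. Thus one of their maximal minors is a nonzero polynomial function of $x\in V$. ∎

**Proof (Theorem 1).** *Complexity.* Each update lowers $\dim V$. At all times, $K$ is given by the constraints of $K_0$ and by equations $a=b=0$ for some of the pairs, so its description has polynomial size. The space $V$ is defined by the implicit equalities of this description, which are found by linear programming [16]. Subsets of free sets are free, so a minimal non-free set is obtained from $J$ by greedy deletion, using Lemma 3(1).

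*If $\sigma$ is robustly realizable, the answer is yes.* The set $\Theta_\sigma$ contains a generic point $\theta$. We have $K(\theta)\subset K_0$, and Lemma 3(2) shows that every update preserves the inclusion $K(\theta)\subset K$. By Lemma 2, neither $e$ nor $\rho$ vanishes identically on the final space $V$.

*If the answer is yes, $\sigma$ is robustly realizable.* Consider the final cone $K$, for which $J$ is free. We shall use the following property of relative interiors.

(∗∗) *A linear form that is nonnegative on $K$, and vanishes at a point of $\operatorname{relint}K$, vanishes on $V$.*

In particular, $e>0$ and $\rho\ne0$ throughout $\operatorname{relint}K$.

For $j\in J$, the map $(a_j,b_j):V\to\mathbb R^2$ is onto. It therefore sends $\operatorname{relint}K$ to an open subset of the planar cone $\{a\ge0,\ \ell_ja\le b\le h_ja\}$. Hence $a_j>0$ and $b_j/a_j\in I_j$ on $\operatorname{relint}K$. There we define
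$$R(x)=\big(b_j(x)/a_j(x)\big)_{j\in J}.$$
The differential of the $j$th component is $(a_j(x)b_j-b_j(x)a_j)/a_j(x)^2$. By Lemma 3(3), $R$ is a submersion on a nonempty open subset $U$ of $\operatorname{relint}K$. Consequently,
$$\Omega=R(U)\times\prod_{j\notin J}I_j$$
is a nonempty open set. We claim that $\Omega\subset\Theta_\sigma$.

Let $\theta\in\Omega$, and choose $x=(e,\rho,u,m,w)\in U$ with $R(x)=(\theta_j)_{j\in J}$. Let $J_1\subset J$ index the proportions whose leading pair is their first pair. Apart from the second pairs of these proportions, every pair of a parameter is leading or vanishes on $V$. So $x$ satisfies all the constraints of $K(\theta)$, except possibly the equations $F_j(u)=0$ for $j\in J_1$. Here
$$F_j(v)=v_q-\theta_j(v_q+v_{q'}),$$
and $q,q'$ are the outputs of the corresponding routing place.

We now repair $u$. For $j\in J_1$, the form $b_j-\theta_ja_j$ is $F_j$ applied to the $\rho$-component. These forms are independent on $V$, because $x\in U$. Hence some element of $V$ has a $\rho$-component $\xi$ such that
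$$F_j(\xi)=-F_j(u)\qquad\text{for all }j\in J_1.$$
Replace $u$ with $u+\xi$, and keep $e,\rho,m,w$. This adds $\xi_q$ to $u_q$ and $\delta_p(\xi)$ to $s_p$. By (∗∗), $\rho_q=0$ implies $\xi_q=0$, and $\delta_p(\rho)=0$ implies $\delta_p(\xi)=0$. So (R1) and (R2) still hold.

It remains to check the second equation of (R3). There are three cases.

- For a proportion indexed by $J_1$, it holds by the choice of $\xi$.
- For a constant proportion, it holds for $u$. It also holds for $\xi$, since the first equation of (R3) holds on $V$.
- For any other proportion, it holds for $u$. The first pair vanishes on $V$, so $\xi_q=\xi_{q'}=0$.

After division by $e$, Lemma 1 gives a regime with nonzero throughput. This proves the claim. ∎

**Proof (Proposition 1).** Each parameter has a single pair $(a,b)$. Put $f=b-\ell_ja$, and put $g=h_ja-b$ if $h_j<\infty$ and $g=a$ otherwise. For $a\ge0$, there is $\theta_j\in I_j$ with $b=\theta_ja$ if and only if $f$ and $g$ are both positive or both zero. This is equivalent to
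$$(f,-g)\ge_{\rm lex}0\qquad\text{and}\qquad(g,-f)\ge_{\rm lex}0.$$
Add these constraints to $x\in K_0$, $e\ge1$ and $\sum_q\rho_q\ge1$. By Lemma 2, the resulting system is feasible if and only if $\sigma$ is realizable. The feasibility of a finite system of lexicographic linear inequalities is decidable in polynomial time [4, Theorem 1 and the subsequent remark]. ∎

## B Proofs of the Statements of Sections 5 and 6

Our ∃ℝ-hardness proofs start from the following problem.

**Positivity.** Given a nonzero polynomial $g\in\mathbb Z[y_1,\dots,y_n]$ of degree at most $9$, is $g(y)>0$ for some $y\in(0,1)^n$?

By [15, Proposition 2.6], it is ∃ℝ-complete to decide whether an integer polynomial $f$ of degree at most $9$ is positive somewhere in $\mathbb R^n$. This reduces to Positivity by taking the homogeneous polynomial $g(y_0,y,y')=y_0^9f((y-y')/y_0)$. The hardness of a single inequality on a cube goes back to Ouaknine and Worrell [13].

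**A construction common to Theorems 2 and 3.** Consider a feed-forward net with one source $S$. We have $\rho\ne0$ if and only if $\lambda>0$. Every transition $A$ other than a test then has a counter
$$z_A(t)=\alpha(A)\,z_S(t)-\lambda\,\beta(A),$$
where the *rate* $\alpha(A)>0$ and the *lag* $\beta(A)\geq0$ depend only on the parameters. The source has $(\alpha,\beta)=(1,0)$. Sums add these vectors, splits scale them, and $D$ maps $(\alpha,\beta)$ to $(\alpha,\beta+\alpha)$. The test $A\sqsubseteq B$ holds if and only if
$$\alpha(A)<\alpha(B),\qquad\text{or}\qquad\alpha(A)=\alpha(B)\ \text{ and }\ \beta(A)\ge\beta(B).$$
All counters are eventually positive, so $\theta\in\Theta_\sigma$ if and only if all the tests hold.

For each variable $y_i$, build one split $Y_i=y_iS$, where $y_i$ is now a parameter. Let $g=\sum_\mu c_\mu\mu$ be a nonzero polynomial. For each of its monomials $\mu=y_{i_1}\cdots y_{i_d}$, take new parameters $\pi_l,\pi'_l$, $1\le l\le d$, and build the *chain*
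$$X_0=DS,\qquad Z_l=\pi_lX_{l-1},\qquad X_l=Z_l+\pi'_lS.$$
Its last transition $X_\mu=X_d$ has lag $\pi_1\cdots\pi_d$. Then build
$$A_g=\sum_{c_\mu>0}c_\mu X_\mu+\sum_{c_\mu<0}|c_\mu|S,\qquad B_g=\sum_{c_\mu<0}|c_\mu|X_\mu+\sum_{c_\mu>0}c_\mu S.$$
We have
$$\alpha(A_g)-\alpha(B_g)=\sum_\mu c_\mu(\alpha(X_\mu)-1),\qquad\beta(A_g)-\beta(B_g)=\sum_\mu c_\mu\beta(X_\mu).\tag{3}$$
The net is read-once, and every transition built so far satisfies $0\le\beta\le\alpha$.

**Proof (Theorem 2).** Membership in ∃ℝ follows from Lemma 2, for all symbolic nets.

For hardness, let $g$ be an instance of Positivity, and perform the construction above. In the chain of $\mu$, add for $1\le l\le d$ the tests
$$\begin{aligned}Z_l\sqsubseteq Y_{i_l},\quad S\sqsubseteq X_l&\qquad\text{if }c_\mu>0,\\ Y_{i_l}\sqsubseteq Z_l,\quad X_l\sqsubseteq S&\qquad\text{if }c_\mu<0.\end{aligned}$$
With two more parameters $\kappa,\kappa'$, build
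$$A=A_g+\kappa S,\qquad B=B_g+D(\kappa'S),$$
and add the tests $A\sqsubseteq B$ and $DB\sqsubseteq A$. The net has polynomial size.

Suppose that all the tests hold. If $c_\mu>0$, then $\alpha(X_{l-1})\ge1$, whence
$$\pi_l\le\pi_l\,\alpha(X_{l-1})=\alpha(Z_l)\le y_{i_l}.$$
If $c_\mu<0$, these inequalities are reversed. In both cases $c_\mu\beta(X_\mu)\le c_\mu\,\mu(y)$. The last two tests force $\alpha(A)=\alpha(B)$, which by (3) reads
$$\kappa=\kappa'-\sum_\mu c_\mu(\alpha(X_\mu)-1).\tag{4}$$
The test $A\sqsubseteq B$ then gives $\beta(A)\ge\beta(B)$, so that
$$g(y)\ \ge\ \sum_\mu c_\mu\beta(X_\mu)\ \ge\ \kappa'\ >\ 0.$$
Thus $\Theta_\sigma$ is empty for a negative instance. In all cases, it lies in the hypersurface (4), which is the graph of a polynomial in the $k-1$ parameters other than $\kappa$.

Conversely, let $g(y)>0$ with $y\in(0,1)^n$, and fix $0<\kappa'<\min(1,g(y))$. For small $\eta>0$, choose the parameters of each chain successively so that
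$$\big(\alpha(Z_l),\alpha(X_l)\big)=\begin{cases}(y_{i_l}-\eta,\ 1+\eta)&\text{if }c_\mu>0,\\(y_{i_l}+\eta,\ 1-\eta)&\text{if }c_\mu<0.\end{cases}$$
Define $\kappa$ by (4). As $\eta\to0$, we have
$$\pi_l\to y_{i_l},\qquad\pi'_l\to1-y_{i_l},\qquad\kappa\to\kappa',\qquad\beta(A)-\beta(B)\to g(y)-\kappa'>0.$$
For small $\eta$, all the parameters therefore lie in $(0,1)$. The tests of the chains hold with strict inequalities between rates. The last two tests have equal rates and hold with strict inequalities between lags, since $\beta(A)>\beta(B)$ and
$$\beta(DB)\ge\alpha(B)+\kappa'>\alpha(A)\ge\beta(A).$$
These strict inequalities persist on a neighborhood of our point in the hypersurface (4). Hence $\dim\Theta_\sigma=k-1$. On this neighborhood, whenever $\lambda>0$, the left-hand side of each test is eventually strictly smaller than the right-hand side. So no other policy is strictly feasible there. ∎

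**Proof (Theorem 3).** Let $E,F$ be transitions satisfying $0\le\beta\le\alpha$. The two tests $DE\sqsubseteq F$ and $DF\sqsubseteq E$ hold if and only if $\alpha(E)=\alpha(F)$. Necessity is clear. If the rates are equal, then $\beta(DE)\ge\alpha(E)=\alpha(F)\ge\beta(F)$, and symmetrically.

Discard the zero polynomials among $g_1,\dots,g_r$. Perform the common construction for each of the others, with the same transitions $Y_i$. In every chain, use the tests above to impose $\alpha(Z_l)=\alpha(Y_{i_l})$ and $\alpha(X_l)=\alpha(S)$. By induction on $l$, these conditions are equivalent to $\pi_l=y_{i_l}$ and $\pi'_l=1-y_{i_l}$. By (3), the test $A_{g_i}\sqsubseteq B_{g_i}$ is then equivalent to $g_i(y)\ge0$. Once these tests are added, $\Theta_\sigma$ is the image of $X$ under the map $y\mapsto(y,\pi,\pi')$. ∎

**Proof (Lemma 4).** Take a source $S_i$ with resource $x_i$ for each unknown, and one delay $D_dS_i$ for each distinct product $d\,x_i$ in $\Sigma$. Its counter is $z_{S_i}(t)-d\,x_i$. For an inequality $\sum_lc_ld_lx_{i_l}\ge0$, add the test
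$$\sum_{c_l>0}c_lD_{d_l}S_{i_l}+\sum_{c_l<0}|c_l|S_{i_l}\ \sqsubseteq\ \sum_{c_l>0}c_lS_{i_l}+\sum_{c_l<0}|c_l|D_{d_l}S_{i_l}.$$
The right-hand counter minus the left-hand one is the constant $\sum_lc_ld_lx_{i_l}$, whatever the offsets of the sources. So the tests hold if and only if $x$ satisfies $\Sigma$. With $z_{S_i}(t)=x_it$, all counters are eventually nonnegative. Finally, $\rho\ne0$ if and only if $x\ne0$. ∎

In the systems below, all unknowns are nonnegative, and an equation stands for two inequalities. Each system has an unknown $x_0$ such that $x_0=0$ forces all the unknowns to vanish. Hence it has a nonzero solution if and only if it has a solution with $x_0=1$.

**Proof (Theorem 4).** (a) We reduce from 3-SAT [7]. Consider a formula in $n$ variables. By adding a variable and a unit clause, we may assume that the all-false assignment does not satisfy it. Put $p_i=8^i$. Take unknowns $x_0,\dots,x_n$, $s$, and $v_{ij}$ for $1\le i<j\le n$, and write
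$$Q=\sum_{i=1}^np_i^2x_i+2\sum_{i<j}p_ip_jv_{ij}.$$
Impose
$$x_i\le x_0,\qquad x_i+x_j-x_0\le v_{ij}\le x_0,\qquad s=\sum_{i=1}^np_ix_i,$$
$$\tau x_0\le s,\qquad Q\le\tau s+x_0.$$
For each clause, require moreover that the sum of its literals, written $x_i$ or $x_0-x_i$, be at least $x_0$. The parameter $\tau$ multiplies only $x_0$ and $s$.

Given a satisfying assignment, set $x_0=1$ and $v_{ij}=x_ix_j$. Then $Q=s^2$ and $s\ge8$, so $\Theta_\sigma$ contains the interval $[s-1/s,\,s]$.

Conversely, take a solution with $x_0=1$. It satisfies $Q-s^2\le1$. Let $\eta_j=\min(x_j,1-x_j)$. We have $x_j(1-x_j)\ge\eta_j/2$, and
$$v_{ij}-x_ix_j\ \ge\ -\min\big(x_ix_j,\ (1-x_i)(1-x_j)\big)\ \ge\ -\eta_j.$$
Since $\sum_{i<j}p_i\le p_j/7$, we get
$$\begin{aligned}1\ge Q-s^2&=\sum_jp_j^2x_j(1-x_j)+2\sum_{i<j}p_ip_j(v_{ij}-x_ix_j)\\&\ge\Big(\frac12-\frac27\Big)\sum_jp_j^2\eta_j\ \ge\ 13\sum_j\eta_j.\end{aligned}$$
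So every $\eta_j$ is at most $1/13$. Each clause has a literal of value at least $1/3$, hence at least $12/13$. Rounding $x$ gives a satisfying assignment.

(b) Let $g=\sum_\mu c_\mu\mu$ be an instance of Positivity. Take unknowns $x_0,y_1,\dots,y_n$. For each monomial $\mu=y_{i_1}\cdots y_{i_d}$, take unknowns $v_{\mu,1},\dots,v_{\mu,d}$ and parameters $\tau_{\mu,1},\dots,\tau_{\mu,d}$. Let $v_{\mu,0}$ stand for $x_0$, and $v_\mu$ for $v_{\mu,d}$. Bound all the unknowns by $x_0$. If $c_\mu>0$, impose
$$\tau_{\mu,l}\,x_0\le y_{i_l},\qquad v_{\mu,l}\le\tau_{\mu,l}\,v_{\mu,l-1}\qquad(1\le l\le d),$$
and impose the reverse inequalities if $c_\mu<0$. With one more parameter $\kappa$, impose $\sum_\mu c_\mu v_\mu\ge\kappa x_0$. Each parameter multiplies at most two unknowns.

A solution with $x_0=1$ satisfies $c_\mu v_\mu\le c_\mu\,\mu(y)$ for all $\mu$. So $g(y)\ge\kappa>0$ at a point of the closed cube, and by continuity $g$ is positive somewhere in the open cube.

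Conversely, let $g(y)>0$ with $y\in(0,1)^n$, and set $x_0=1$. Choose $\tau_{\mu,l}$ close to $y_{i_l}$, and then, for increasing $l$, choose $v_{\mu,l}\in(0,1)$ close to $\tau_{\mu,l}v_{\mu,l-1}$. Make both choices strictly on the required side. If they are close enough and $\kappa$ is small, all the inequalities involving a parameter are strict. The same solution is then valid on a neighborhood of the parameter vector. ∎

**Proof (Theorem 5).** *Hardness.* Consider a graph and an integer $c\ge1$. Take an unknown $x_0$, unknowns $x_v,x'_v$ and a parameter $\tau_v$ for each vertex $v$, and an unknown $x_{vw}$ for each edge $vw$. Impose
$$x_v+x'_v=x_0,\qquad x_v=\tau_vx'_v,\qquad x_{vw}\ge\pm(x_v-x_w),\qquad\sum_{vw}x_{vw}\le c\,x_0.$$
The net given by Lemma 4 is read-once. For $x_0=1$, the vector of the $x_v=\tau_v/(1+\tau_v)$ ranges over the open unit cube. So $\sigma$ is persistent if and only if $\sum_{vw}|x_v-x_w|\le c$ on this cube. This function is continuous and convex, so its supremum is its maximum over the vertices of the cube, which is the size of a maximum cut. Deciding whether this size is at most $c$ is coNP-hard [7].

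*Membership.* Each parameter has a single pair $(a_j,b_j)$. Write the conditions $x\in K_0$, $e\ge1$, $\sum_q\rho_q\ge1$ as $Mx\ge d$. By Lemma 2, $\theta\notin\Theta_\sigma$ if and only if this system is incompatible with the equations $b_j(x)=\theta_ja_j(x)$. By Farkas' lemma, $\sigma$ fails to be persistent if and only if there are a row vector $\nu\ge0$ and reals $\eta_j,\zeta_j$ such that
$$\nu M+\sum_j(\eta_jb_j-\zeta_ja_j)=0,\qquad\nu d>0,\qquad\zeta_j\in\eta_jI_j\quad\text{for all }j.$$
Once the sign ($+$, $-$ or $0$) of each $\eta_j$ is fixed, this is a system of strict and non-strict linear inequalities, whose feasibility is decidable in polynomial time. The sign vector is thus a certificate of non-persistence. ∎
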